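# Consistency of the divide-merge Markov tree test at infinite depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The divide-merge Markov tree test of Soriano and Ma has been shown to be consistent under the null only when the prior forbids differences below a fixed resolution. We remove this truncation. In every dimension, a single prior of infinite depth is consistent at every null distribution with full support and at every alternative. The distributions need continuous marginals but no densities. Under the alternative, the posterior null probability decays at exactly the Jensen–Shannon rate. We also find the sharp multiplicity correction. With Beta(1/2, 1/2) splits, the probability that a new difference starts at a level-$k$ node should be $o(2^{-k}/\log^2k)$. The usual factor $2^{-k}$ gives an inconsistent test at some continuous positive densities.

## 1 Introduction

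Pólya tree priors turn the comparison of two distributions into a family of beta-binomial comparisons on nested subsets of the sample space. Tests of this kind were proposed by Ma and Wong (2011) and Holmes et al. (2015). The divide-merge Markov tree (DMMT) of Soriano and Ma (2014), hereafter SM, links the local comparisons through a hidden Markov process and learns the partition from the data. Soriano and Ma (2017) and Awaya and Ma (2024) developed the approach further.

The consistency theory of these tests relies on truncation. Holmes et al. (2015, Section 3.2) treat a truncated Bayes factor, and Awaya and Ma (2024) work with finite trees. Theorem 4 of SM, on consistency under the null, forbids the divide state below a fixed level. Theorem 3 of SM, on consistency under the alternative, requires that state at every level, so no prior satisfies both theorems. The latter theorem also gives no rate, and it needs the pooled distribution to depart from the baseline at a split where the two distributions differ.

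In this work we prove both kinds of consistency for one untruncated prior. The main difficulty is under the null. At every sample size the tree has many nodes with few observations, and their Bayes factors do not vanish. We control them by conditioning on the pooled sample and propagating a norm bound up the tree. Conditioning on pooled counts also appears in Holmes et al. (2015, Section 4), where it defines a different test.

Under the alternative we identify the exact exponent of the posterior null probability, a weighted Jensen–Shannon divergence. This quantity governs the sequential tests of Lhéritier and Cazals (2018). Ramdas (2026) shows that it is the optimal growth rate for testing by betting and attains it for all pairs of distributions. Those statistics are designed to have null expectation at most one, which the posterior odds of a generative model need not have. We also show that the DMMT adapts to shrinking local alternatives, at the minimax rate up to a logarithmic factor.

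Finally, we prove that our multiplicity condition is sharp and that some bound on the clustering parameter is necessary. Without truncation, the default prior of SM fails on both counts.

Section 2 describes the model and states the results. Section 3 gives examples, and Section 4 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Method

### 2.1 Notation on recursive partitioning

Let $\Omega=[0,1)^p$. A *node* of level $k$ is a rectangle obtained from $\Omega$ by $k$ successive halvings along coordinate directions. These nodes form the set $\mathcal A^k$, and $|\mathcal A^k|\le(2p)^k$. Halving $A$ in direction $j$ gives the children $A_l^j$ and $A_r^j$.

For $t=1,2$, sample $t$ consists of the first $n_t$ terms of an i.i.d. sequence from $P_t$, and the two sequences are independent. We write $\boldsymbol x$ for the data, $n_t(A)$ for the count of sample $t$ in $A$, and $n(A)=n_1(A)+n_2(A)$. In limits, $n=n_1+n_2\to\infty$ and $n_1/n\to w\in(0,1)$.

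Throughout, $P_1$ and $P_2$ have continuous one-dimensional marginals. Almost surely, then, only finitely many nodes hold two or more observations. With $\bar P=wP_1+(1-w)P_2$, put
$$\mathrm{JS}=w\,\mathrm{KL}(P_1\|\bar P)+(1-w)\,\mathrm{KL}(P_2\|\bar P).$$
This is finite, and it is positive exactly when $P_1\ne P_2$. The letters $c$ and $C$ denote positive constants that may change between lines.

### 2.2 The divide-merge Markov tree

The prior assigns to each node that it reaches a state $d$ (divide), $m$ (merge) or $s$ (stop). If the parent of $A$ has state $g$, then $A$ has state $h$ with probability $\rho_{gh}(A)$. We write the law of the root's state as $\rho_{m\cdot}(\Omega)$.

In state $s$, the random measures $Q_1(\cdot\mid A)$ and $Q_2(\cdot\mid A)$ both equal a baseline $Q_0(\cdot\mid A)$. Otherwise $A$ is halved in direction $j$ with probability $\lambda_j(A)$, and each $Q_t(A_l^j\mid A)$ is drawn from $\mathrm{Beta}(\alpha_l^j(A),\alpha_r^j(A))$. The two draws are equal in state $m$ and independent in state $d$. The pseudo-counts are centered, meaning that $\alpha_l^j/(\alpha_l^j+\alpha_r^j)=Q_0(A_l^j\mid A)$. Up to a null set, $H_0=\{Q_1=Q_2\}$ is the event that state $d$ never occurs.

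We assume throughout that, for some $\delta>0$ and all nodes $A$,
$$\rho_{gm}(A),\ \rho_{gs}(A)\ge\delta\quad(g=d,m),\qquad \delta\le\alpha_l^j(A),\ \alpha_r^j(A)\le1/\delta .$$

A node or partition is *admissible* if it can be generated using directions of positive probability. The prior is *shrinking* if the largest diameter of an admissible level-$k$ node tends to zero. This is automatic when $p=1$. For $p\ge2$ it suffices to force a split of a longest side at an infinite set of levels, however sparse.

### 2.3 The posterior null probability

Fix $A$ and $j$. Put $a_t=n_t(A_l^j)$, $b_t=n_t(A_r^j)$, $a=a_1+a_2$ and $b=b_1+b_2$. Let $W(a,b)=E[Y^a(1-Y)^b]$, where $Y$ has the Beta law of this split, and define
$$M_j(A)=\frac{W(a,b)}{Q_0(A_l^j\mid A)^a\,Q_0(A_r^j\mid A)^b},\qquad \Lambda_j(A)=\frac{W(a_1,b_1)W(a_2,b_2)}{W(a,b)}.$$

Let $\Phi_g(A)$ be the marginal likelihood of the data in $A$ when the parent has state $g$, relative to $Q_0(\cdot\mid A)$. Let $\Phi_0(A)\ge\delta$ be the part of $\Phi_m(A)$ contributed by configurations with no divide state. Set $R_g=\Phi_g/\Phi_0$ and
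$$\varphi_0(A)=\frac{\rho_{ms}(A)}{\Phi_0(A)},\qquad \varphi_j(A)=\frac{\rho_{mm}(A)\lambda_j(A)M_j(A)\Phi_0(A_l^j)\Phi_0(A_r^j)}{\Phi_0(A)}.$$
The next lemma rewrites the recursion of SM in these terms.

**Lemma 1.** *The weights $\varphi_0,\dots,\varphi_p$ sum to one and depend only on the pooled sample. For $g=d,m$, with all coefficients evaluated at $A$,*
$$R_g(A)=\frac{\rho_{gs}}{\rho_{ms}}\varphi_0+\sum_{j=1}^p\varphi_j\Big\{\frac{\rho_{gm}}{\rho_{mm}}R_m(A_l^j)R_m(A_r^j)+\frac{\rho_{gd}}{\rho_{mm}}\Lambda_jR_d(A_l^j)R_d(A_r^j)\Big\}.\tag{1}$$
*Moreover $R_m\ge1$, $R_d\ge\delta$ and $\Pr(H_0\mid\boldsymbol x)=1/R_m(\Omega)$. If $n(A)\le1$, then $R_g(A)=1/\Phi_0(A)$, and $\Phi_0(A)$ is the prior probability, given a merged parent, of no divide state at or below $A$.*

*Proof.* Given in Section S.1.

### 2.4 Two-sample testing

Let $\alpha_*$ be the infimum of the pseudo-counts. Set $\nu=1$ if $\alpha_*>1/2$ and $\nu=2$ if $\alpha_*=1/2$. We use two conditions. The constant $\beta_0>0$ in the second depends only on $\delta$ and is defined in Section S.2.

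**(A)** $\rho_{md}(\Omega)>0$ and $\inf_A\rho_{dd}(A)>0$.

**(B)** $\alpha_*\ge1/2$, $\rho_{dd}(A)\le\beta_0$ for all but finitely many $A$, and
$$\max_{A\in\mathcal A^k}\rho_{md}(A)=o\big(2^{-k}(\log k)^{-\nu}\big).$$

The two conditions are compatible, and they allow differences to start at every node.

**Theorem 1 (Exact rate under the alternative).** *Assume (A). Then*
$$-\frac1n\log\Pr(H_0\mid\boldsymbol x)\longrightarrow\mathrm{JS}\quad\text{almost surely}$$
*in each of the following cases.*

1. *The prior is shrinking and satisfies (B). No further condition is placed on $P_1$ and $P_2$.*
2. *All $\lambda_j(A)$ are positive, and $\mathrm{KL}(P_t\|Q_0)<\infty$ for $t=1,2$.*

*For a shrinking prior without (B), the lower limit is still at least $\mathrm{JS}$.*

*Proof.* Given in Section S.3.

**Theorem 2 (Consistency under the null).** *Assume (B), with arbitrary direction probabilities. For every $\varepsilon>0$ and $w_0\in(0,1/2]$ there are integers $k_0$ and $N_0$ with the following property. If $P_1=P_2$ and $w_0\le n_1/n\le1-w_0$, then*
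$$\mathbb P\big\{\Pr(H_0\mid\boldsymbol x)<1-\varepsilon\ \big|\ \text{pooled sample}\big\}\le\varepsilon$$
*whenever every node in $\mathcal A^{k_0}$ holds at least $N_0$ observations.*

*Hence $\Pr(H_0\mid\boldsymbol x)\to1$ in probability for every common distribution with full support. The convergence is uniform over distributions bounded below by a fixed positive multiple of Lebesgue measure.*

*Proof.* Given in Section S.4.

The same priors detect differences whose size and width decrease with $n$.

**Theorem 3 (Local alternatives).** *Assume (A), and suppose that admissible level-$k$ nodes have diameter $O(2^{-k/p})$. For $\sigma\in(0,1]$ and $L_0\ge1$ there is a constant $D$ such that $\mathbb P\{\Pr(H_0\mid\boldsymbol x)\le1/n\}\to1$ uniformly over the following pairs. The Lebesgue densities $f_1,f_2$ are at most $L_0$, the difference $f_1-f_2$ is $\sigma$-Hölder with constant $L_0$, and*
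$$\|f_1-f_2\|_\infty>D\,(\log^2n/n)^{\sigma/(2\sigma+p)}.$$

*Proof.* Given in Section S.5.

The prior does not depend on $\sigma$, and only the difference needs to be smooth. The minimax rate in supremum norm has $\log n$ in place of $\log^2n$ (Rohde, 2011).

### 2.5 Prior specification and sharpness

Take $Q_0$ uniform and all pseudo-counts equal to $\alpha\ge1/2$. At level $k$, with the states ordered $d,m,s$, let
$$\rho_{d\cdot}=\Big(\beta,\frac{1-\beta}2,\frac{1-\beta}2\Big),\qquad \rho_{m\cdot}=\Big(\gamma_k,\frac{1-\gamma_k}2,\frac{1-\gamma_k}2\Big),\tag{2}$$
where $\beta,\gamma_k\in(0,1)$. This is the family recommended by SM, with a general sequence $\gamma_k$.

**Theorem 4 (Sharpness).** *Let $p=1$, and suppose that $u_k=2^k\gamma_k$ is nonincreasing for $k\ge1$. In each case below, the conclusion holds for some common continuous density $f$ with $1/2\le f\le3/2$, along some sequence of sample sizes $n_1=n_2\to\infty$.*

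1. *If $\limsup_k u_k(\log k)^\nu>0$, then $\Pr(H_0\mid\boldsymbol x)\le1-c$ with probability tending to one. If this upper limit is infinite, then $\Pr(H_0\mid\boldsymbol x)\to0$ in probability.*
2. *If $8\beta(1-\beta)>1$ and $u_k\ge k^{-C}$ for all large $k$, then $\Pr(H_0\mid\boldsymbol x)\to0$ in probability.*

*Proof.* Given in Section S.6.

In this setting, for $\beta\le\beta_0$, the test is therefore consistent at all nulls with full support **if and only if** $2^k\gamma_k(\log k)^\nu\to0$.

## 3 Examples

### 3.1 An explicit consistent prior

For the family (2) with $\alpha=1$, any $\beta_0<(2-\sqrt3)/4\approx0.067$ can be used in (B), as shown at the end of Section S.2. Take $\beta=1/16$ and $\gamma_k=2^{-k}/(k+2)$, and choose the direction uniformly among the longest sides of the node. Then Theorems 1(1), 2 and 3 hold together in every dimension.

### 3.2 The default prior

SM suggest $\alpha=1/2$, $\beta=0.3$ and $\gamma_k=0.2\cdot2^{-k}$ for $k\ge1$. Both parts of Theorem 4 apply. The untruncated posterior can thus become certain of a difference when the samples share a continuous positive density. The computations in SM stop the tree at level 12, so this result does not concern them.

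### 3.3 A null without full support

The support condition in Theorem 2 cannot be dropped. Let $p=1$, let $Q_0$ be uniform, and let $P_1=P_2$ be uniform on $[0,1/2)$. Then $M_1(\Omega)=2^nW(n,0)\to\infty$, so $\varphi_1(\Omega)\to1$. The node $B=[1/2,1)$ is empty, and Lemma 1 gives
$$\limsup\Pr(H_0\mid\boldsymbol x)\le1-\rho_{md}(B).$$
This also holds for truncated priors, so Theorem 4 of SM needs a support condition as well.

## 4 Conclusion

The DMMT can allow differences at every resolution and remain consistent under the null. This requires a multiplicity correction slightly stronger than $2^{-k}$ and a limit on clustering. Neither requirement reduces the exponential rate of evidence under the alternative.

Three cases remain open. First, we do not determine the largest permissible $\beta_0$. For (2) with $\alpha=1$, it lies between $(2-\sqrt3)/4$ and $(2-\sqrt2)/4\approx0.146$. Second, Theorem 2 does not cover pseudo-counts that are below $1/2$, unbounded or state-dependent. Third, Theorem 1 does not cover non-shrinking priors when some $\mathrm{KL}(P_t\|Q_0)$ is infinite. Theorem 3 of SM is stated without an entropy condition, but its proof invokes Theorem 4 of Wong and Ma (2010), which assumes a bounded density.

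## Supplementary Material: Proofs

### S.1 Estimates at one node

**Proof of Lemma 1.** Conditioning on the state, direction and Beta draws at $A$ gives
$$\Phi_g(A)=\rho_{gs}+\sum_j\lambda_jM_j\big\{\rho_{gm}\Phi_m(A_l^j)\Phi_m(A_r^j)+\rho_{gd}\Lambda_j\Phi_d(A_l^j)\Phi_d(A_r^j)\big\},$$
$$\Phi_0(A)=\rho_{ms}+\rho_{mm}\sum_j\lambda_jM_j\Phi_0(A_l^j)\Phi_0(A_r^j).$$
Dividing by $\Phi_0(A)$ gives (1) and shows that the weights sum to one. Without divide states the likelihood depends only on the pooled sample, and hence so do the weights.

Since $\Phi_0\le\Phi_m$, we have $R_m\ge1$, and then (1) gives $R_d\ge\delta$. Bayes' formula gives $\Pr(H_0\mid\boldsymbol x)=\Phi_0(\Omega)/\Phi_m(\Omega)$. Finally, the path of a single observation stops almost surely. Given the tree and states, its likelihood ratio has mean one by centering. This proves the last claim. ∎

Fix a split and put $N=a+b$ and $N_t=a_t+b_t$. Let $v_\alpha(x)=\Gamma(x+\alpha)/\{\Gamma(\alpha)x!\}$. Stirling's formula gives $v_\alpha(x)\asymp(1+x)^{\alpha-1}$, uniformly for $\alpha\in[\delta,2/\delta]$. Also
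$$\binom NaW(a,b)=\frac{v_{\alpha_l}(a)v_{\alpha_r}(b)}{v_{\alpha_l+\alpha_r}(N)}.$$
Let $\widehat W(a,b)=\max_{0\le y\le1}y^a(1-y)^b$, which is at most $\binom Na^{-1}$. Then
$$(N+1)^{-C}\,\widehat W(a,b)\le W(a,b)\le\widehat W(a,b).\tag{3}$$

Write $E_x$ for the average over all ways of labelling $x$ of the $N$ points in $A$ as sample 1. Under the null, this is the conditional expectation given the pooled sample and $N_1=x$. Define
$$\omega=1+\min(N_1,N_2),\qquad\omega_l=1+\min(a_1,a_2),\qquad\omega_r=1+\min(b_1,b_2).$$
We regard these as functions of $N_1$, $a_1$ and $b_1$ respectively. Each takes any given value at most twice, and $\omega_l,\omega_r\le\omega$.

Let $H$ be $\Lambda_j$ times the hypergeometric probability $\binom{N_1}{a_1}\binom{N_2}{a_2}/\binom Na$ of the table of counts. Since $(1+x)(1+y)/(1+x+y)\asymp1+\min(x,y)$,
$$H=\frac{v_{\alpha_l}(a_1)v_{\alpha_l}(a_2)}{v_{\alpha_l}(a)}\cdot\frac{v_{\alpha_r}(b_1)v_{\alpha_r}(b_2)}{v_{\alpha_r}(b)}\cdot\frac{v_{\alpha_l+\alpha_r}(N)}{v_{\alpha_l+\alpha_r}(N_1)v_{\alpha_l+\alpha_r}(N_2)}\asymp\Big(\frac{\omega_l}\omega\Big)^{\alpha_l}\Big(\frac{\omega_r}\omega\Big)^{\alpha_r}\frac{\omega}{\omega_l\omega_r}.\tag{4}$$
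The implied constants depend only on $\delta$.

For functions $\xi$ on $\{0,\dots,N\}$ we use a discrete norm of central Morrey type,
$$\|\xi\|^2=\max_{y=1,2,\dots}\ \frac1{2y}\sum_{x:\,\omega(x)\le y}\xi(x)^2 .$$
It satisfies $\|\xi\|\le\max|\xi|$. For nonnegative functions $\xi_l$ on $\{0,\dots,a\}$ and $\xi_r$ on $\{0,\dots,b\}$, put
$$T(x)=E_x[\Lambda_j\,\xi_l(a_1)\,\xi_r(b_1)].$$
Let $L(N)=\log^{\nu-1}(N+2)$. For $\theta\ge1$, let $\mathcal E_j(A)$ be the event that both children $B$ satisfy $|n_1(B)-n(B)n_1/n|\le\sqrt{\theta N}$.

**Lemma 2.** *Suppose that $\alpha_*\ge1/2$.*

1. *$\|T\|\le\kappa\|\xi_l\|\|\xi_r\|$, where $\kappa$ depends only on $\delta$.*
2. *$\max T\le CL(N)\|\xi_l\|\|\xi_r\|$.*
3. *If $w_0\le n_1/n\le1-w_0$ and $N\ge16\theta/w_0^2$, then $E_x[\Lambda_j\mathbf 1_{\mathcal E_j(A)}]\le C(\theta/N)^{1/4}$ for all $x$.*

*Proof.* (1) By (4), $H\le C(\omega_l\omega_r)^{-1/2}$. Let $F_i$ be the restriction of $\xi_l\omega_l^{-1/2}$ to $\{2^i\le\omega_l<2^{i+1}\}$, and define $G_i$ from $\xi_r$ in the same way. The support of $F_i$ has at most $2^{i+1}$ points, so
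$$\|F_i\|_{\ell^2}\le2\|\xi_l\|,\qquad\|F_i\|_{\ell^1}\le2^{(i+3)/2}\|\xi_l\|,$$
and likewise for $G_i$. On $\{\omega\le y\}$ we have $T\le C\sum_{i,i'\le\log_2y}F_i*G_{i'}$. By Young's convolution inequality, the $\ell^2$ norm of this sum is at most
$$C\|\xi_l\|\|\xi_r\|\sum_{i,i'\le\log_2y}2^{\min(i,i')/2}\le C\sqrt y\,\|\xi_l\|\|\xi_r\|.$$

(2) By (4), $H\le C(\omega_l\omega_r)^{\alpha_*-1}\omega^{1-2\alpha_*}$. The same dyadic decomposition gives
$$\sum_{a_1:\,\omega_l\le\omega}\xi_l^2\,\omega_l^{2\alpha_*-2}\le C\|\xi_l\|^2\sum_{i:\,2^i\le\omega}2^{i(2\alpha_*-1)}\le C\|\xi_l\|^2\omega^{2\alpha_*-1}L(N).$$
The analogous bound holds for $\xi_r$, and the Cauchy–Schwarz inequality gives the claim.

(3) By symmetry assume $b\ge N/2$. On $\mathcal E_j(A)$ we have $\omega_r\ge w_0N/2-\sqrt{\theta N}\ge w_0N/4$, and $a_1$ takes at most $3\sqrt{\theta N}$ values. The sum of $\omega_l^{-1/2}$ over these values is at most $C(\theta N)^{1/4}$. Now use $H\le C(\omega_l\omega_r)^{-1/2}$. ∎

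### S.2 Propagation along the tree

Define $\beta_0=\delta^2/(8\kappa)$, assume (B), and fix the pooled sample. Put
$$u_k=\sup_{i\ge k}\ 2^i\max_{A\in\mathcal A^i}\rho_{md}(A).$$
This sequence is nonincreasing, and $u_k(\log k)^\nu\to0$. Let $k_0\ge16p/w_0^2$ be so large that $\rho_{dd}\le\beta_0$ from level $k_0$ on. At level $k$, use $\theta=p\max(k,k_0)$.

We treat two versions of (1) together. The *plain* version is (1) itself. In the *trimmed* version, $\Lambda_j(A)$ is replaced by $\Lambda_j(A)\mathbf 1_{\mathcal E_j(A)}$ at nodes with $n(A)\ge2$, and the values of $R_g$ at the other nodes are unchanged. In either version denote the factors by $\bar\Lambda_j$ and the solution by $\bar R_g$. Note that $\bar R_m\ge1$. Set
$$\xi_g^A(x)=E_x\bar R_g(A),\qquad z(A)=\max\xi_m^A,\qquad z^*(A)=\max_jz(A_l^j)z(A_r^j).$$

Given their counts, the labellings of two sibling nodes are independent and uniform. The weights $\varphi_j$ do not depend on the labels. So, with $Y_j(x)=E_x[\bar\Lambda_j\,\xi_d^{A_l^j}(a_1)\,\xi_d^{A_r^j}(b_1)]$,
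$$\xi_m^A\le z^*(A)+\frac{\rho_{md}(A)}\delta\sum_j\varphi_jY_j,\qquad\xi_d^A\le\frac{z^*(A)}\delta+\frac{\rho_{dd}(A)}\delta\sum_j\varphi_jY_j.\tag{5}$$

For $A$ of level $k\ge k_0$, let $\tau(A)=L(n(A))$, with one exception: in the trimmed version, $\tau(A)=n(A)^{-1/10}$ when $n(A)>k^2$. Define $S(A)=u_k$ if $n(A)\le1$, and otherwise
$$S(A)=u_k\tau(A)+\max_j\frac{S(A_l^j)+S(A_r^j)}2 .$$

**Lemma 3.** *There are positive constants $C,C_1,C_2,\eta$, independent of $k_0$ and of the data, with the following properties at all levels $k\ge k_0$.*

1. *In the plain version, $S(A)\le C\log^2n$. In the trimmed version, $S(A)\le s(k_0):=C\sup_{i\ge k_0}u_i(\log i)^\nu$.*
2. *If $2^{-k}S(A)\le\eta$ for all nodes at these levels, then for all such nodes*
$$z(A)\le\exp\{C_12^{-k}S(A)\},\qquad\|\xi_d^A\|\le4/\delta,\qquad\max\xi_d^A\le C_2L(n(A)).$$

*Proof.* (1) Start a random path at $B_k=A$. At each step, split in a direction attaining the maximum in the definition of $S$, and choose a child by a fair coin. Stop at the first level $\zeta$ with $n(B_\zeta)\le1$. Then
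$$S(A)=E\Big[u_\zeta+\sum_{k\le i<\zeta}u_i\tau(B_i)\Big].$$
The count never increases, and each step at least halves it with probability at least $1/2$. Hence the expected number of steps with count in a range $[2^q,2^{q+1})$ is at most 2. This proves the plain bound.

For the trimmed bound, let $\chi$ be the first level $i$ with $n(B_i)\le i^2$. The steps before $\chi$ contribute at most $2u_k\sum_q2^{-q/10}$. Given the path up to $\chi$, the remaining steps contribute in expectation at most
$$u_\chi L(\chi^2)\cdot2(1+2\log_2\chi)\le Cu_\chi(\log\chi)^\nu.$$
Together with $u_\zeta\le u_k$, this proves the claim.

(2) We use induction upward from the nodes with $n(A)\le1$, starting with the inductive step because it fixes the constants. Suppose that $n(A)\ge2$ and that the children of $A$ satisfy the bounds. We will take $\eta=(\log2)/(2C_1)$, so that $z^*(A)\le2$. By (5) and Lemma 2(1),
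$$\|\xi_d^A\|\le\frac2\delta+\frac{\beta_0\kappa}\delta\cdot\frac{16}{\delta^2}=\frac4\delta .$$
Lemma 2(2) gives $\max Y_j\le CL(n(A))$, using only the norm bounds of the children. By (5), $\max\xi_d^A\le C_2L(n(A))$ for a constant $C_2\ge2/\log2$ that does not depend on $C_1$.

In the trimmed version with $N=n(A)>k^2$, Lemma 2(3) also gives
$$\max Y_j\le C(pk/N)^{1/4}C_2^2L(N)^2\le CN^{-1/10}.$$
Thus $\max Y_j\le C_3\tau(A)$ in all cases, for a constant $C_3$. Take $C_1=\max(C_3,2)/\delta$. By (5),
$$z(A)\le z^*(A)\{1+C_12^{-k}u_k\tau(A)\}\le\exp\{C_12^{-k}S(A)\}.$$

It remains to treat $n(A)\le1$. Under the prior, the expected number of nodes reached $i$ levels below $A$ through merge states alone is at most $\{2(1-\delta)\}^i$. By Lemma 1,
$$1-\Phi_0(A)\le\sum_{i\ge0}\{2(1-\delta)\}^i2^{-k-i}u_k=\frac{2^{-k}S(A)}\delta\le\frac12 .$$
Therefore $\bar R_g(A)=1/\Phi_0(A)\le\exp\{C_12^{-k}S(A)\}\le2$, which gives all three bounds. ∎

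**The explicit constant in Section 3.1.** If all pseudo-counts equal 1, then $H=(N+1)/\{(N_1+1)(N_2+1)\}\le2/\omega$. Given $N_1$, the count $a_1$ has at most $\omega$ possible values. So Lemma 2(1) holds for the maximum norm with $\kappa=2$.

For the family (2), the coefficients in the second inequality of (5) can be taken to be $(1-\beta)/(1-\gamma_k)$ and $2\beta/(1-\gamma_k)$. Replace the induction hypothesis $\|\xi_d^A\|\le4/\delta$ by $\max\xi_d^A\le r$, where $r=1/(8\beta)$. For small $\eta$ and large $k_0$, the induction goes through provided that $r>1$ and $1-\beta+4\beta r^2<r$. Both inequalities hold when $\beta<(2-\sqrt3)/4$.

### S.3 Proof of Theorem 1

We begin with a deterministic bound. Put
$$\ell(A)=\sum_{t=1,2}n_t(A)\log\frac{n_t(A)/n(A)}{n_t/n}\ \ge0,$$
where terms with $n_t(A)=0$ vanish. Then $\ell(\Omega)=0$. By (3), for $n\ge2$,
$$M_j\ge n^{-C},\qquad\Lambda_j\ge n^{-C}\exp\{\ell(A_l^j)+\ell(A_r^j)-\ell(A)\}.$$
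The first inequality and $\Phi_0\ge\delta$ imply $1-\varphi_0\ge n^{-C}$. Let $U(\Omega)=R_m(\Omega)$, and let $U(A)=R_d(A)e^{\ell(A)}$ for the other nodes. Lemma 1 and (A) give
$$U(A)\ge\delta e^{\ell(A)},\qquad U(A)\ge n^{-C}\min_{j:\,\lambda_j(A)>0}U(A_l^j)U(A_r^j).\tag{6}$$

*Case 1, lower bound.* Iterating (6) down to a fixed level $k$ yields
$$\log R_m(\Omega)\ge\min_\Pi\sum_{B\in\Pi}\ell(B)-C2^k\log n,$$
where $\Pi$ ranges over the finitely many admissible partitions into level-$k$ nodes. Let $h=w\,dP_1/d\bar P$, which takes values in $[0,1]$, and let
$$\psi(y)=y\log\frac yw+(1-y)\log\frac{1-y}{1-w}.$$
By the strong law, $n^{-1}\sum_{B\in\Pi}\ell(B)\to\int\psi(E_{\bar P}[h\mid\Pi])\,d\bar P$.

Along any sequence of partitions whose diameters tend to zero, $E_{\bar P}[h\mid\Pi]\to h$ in $L^1(\bar P)$. This is clear for uniformly continuous functions and follows in general by approximation. Since $\psi$ is continuous on $[0,1]$, the integrals tend to $\int\psi(h)\,d\bar P=\mathrm{JS}$. Applying this to the minimizing partitions as $k\to\infty$ gives $\liminf n^{-1}\log R_m(\Omega)\ge\mathrm{JS}$. Condition (B) was not used.

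*Case 1, upper bound.* Apply the plain version of Lemma 3, with the smallest allowed $k_0$ such that $2^{-k_0}C\log^2n\le\eta$. Then $2^{k_0}=O(\log^2n)$. Let $Z_k$ be the largest value of $\xi_g^A$ over $A\in\mathcal A^k$ and $g=d,m$. Lemma 3 gives $Z_{k_0}\le C\log n$, while (5) and Lemma 2(2) give $Z_k\le(C\log n)Z_{k+1}^2$. Hence $Z_0\le\exp(C\log^3n)$, and this bounds $\mathbb E R_m(\Omega)$ under the null with common law $\bar P$.

Let $\mathcal L_n=\prod_{t,i}(dP_t/d\bar P)(x_{t,i})$. By a change of measure, $\mathbb E[R_m(\Omega)/\mathcal L_n]\le e^{o(n)}$ under $(P_1,P_2)$. Markov's inequality and the Borel–Cantelli lemma give
$$\limsup n^{-1}\log\{R_m(\Omega)/\mathcal L_n\}\le0\quad\text{almost surely}.$$
By the strong law, $n^{-1}\log\mathcal L_n\to\mathrm{JS}$, which proves case 1. This last comparison is standard; see Ramdas (2026, Theorem 2.3).

*Case 2.* Here we follow the usual Kullback–Leibler argument for Bayes factors (compare Dass and Lee, 2004). Fix a finite tree whose leaves are the cubes of side $2^{-k}$. In $\Phi_m(\Omega)$, keep only the configuration with state $d$ at its internal nodes and state $s$ at its leaves. By (3), this term is at least $n^{-C(k)}$ times the maximized likelihood of two separate histograms on those cubes, relative to $Q_0$. Using state $m$ instead bounds $\Phi_0(\Omega)$ below in the same way, with the pooled histogram.

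Letting $n\to\infty$ and then $k\to\infty$ proves the lower bounds in
$$\frac1n\log\Phi_m(\Omega)\to w\,\mathrm{KL}(P_1\|Q_0)+(1-w)\,\mathrm{KL}(P_2\|Q_0),\qquad\frac1n\log\Phi_0(\Omega)\to\mathrm{KL}(\bar P\|Q_0).\tag{7}$$

For the upper bounds, let $f_t$ and $\bar f$ be the densities of $P_t$ and $\bar P$ relative to $Q_0$. Both marginal likelihoods have $Q_0^n$-integral at most one. Hence $\mathbb E[\Phi_m(\Omega)/\prod f_t(x_{t,i})]\le1$. Since $\Phi_0(\Omega)$ is symmetric in the observations, expanding $\bar P^n$ over labellings gives
$$\mathbb E\Big[\frac{\Phi_0(\Omega)}{\prod\bar f(x_{t,i})}\Big]\le\Big\{\binom n{n_1}w^{n_1}(1-w)^{n_2}\Big\}^{-1}=e^{o(n)}.$$
Markov's inequality, the Borel–Cantelli lemma and the strong law complete the proof of (7). The two limits are finite, and their difference is $\mathrm{JS}$. ∎

### S.4 Proof of Theorem 2

Condition on the pooled sample, so that the labelling is uniform, and use the trimmed version. By the inequality of Hoeffding (1963) for sampling without replacement, each event $\mathcal E_j(A)$ fails with probability at most $4e^{-2\theta}$. Thus
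$$\mathbb P\{R_m(\Omega)\ne\bar R_m(\Omega)\}\le q(k_0):=4p\sum_{k\ge0}(2pe^{-2p})^{\max(k,k_0)}.$$
Both $q(k_0)$ and $s(k_0)$ tend to zero. In particular, Lemma 3(2) applies when $k_0$ is large.

Fix such a $k_0$, and suppose that all level-$k_0$ nodes hold at least $N_0$ points. We claim that, at levels $k\le k_0$,
$$z(A)\le\exp\{C_12^{-k}s(k_0)\}+o(1),\qquad\max\xi_d^A=O(L(n(A)))$$
as $N_0\to\infty$, uniformly over these pooled samples. At level $k_0$ this is Lemma 3. If it holds at level $k+1$, then for a level-$k$ node with $N\ge N_0$ points, Lemma 2(3) gives
$$\max Y_j=O\big(N^{-1/4}L(N)^2\big)=o(1).$$
The claim at level $k$ now follows from (5).

Since $\bar R_m(\Omega)\ge1$, Markov's inequality yields
$$\mathbb P\{R_m(\Omega)>1+\varepsilon\}\le q(k_0)+\frac{e^{C_1s(k_0)}-1+o(1)}\varepsilon .$$
Choose first $k_0$ and then $N_0$ so that the right side is at most $\varepsilon$. As $1/(1+\varepsilon)\ge1-\varepsilon$, this proves the first assertion. The others follow from Chebyshev's inequality applied to the finitely many counts at level $k_0$. ∎

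### S.5 Proof of Theorem 3

Let $\epsilon_n=D(\log^2n/n)^{\sigma/(2\sigma+p)}$ with $D\ge1$, and choose $x_0$ with $|f_1(x_0)-f_2(x_0)|\ge\epsilon_n$. By the Hölder and diameter conditions, there is a level $k\le C\log n$, with $v=2^{-k}\asymp\epsilon_n^{p/\sigma}$, such that
$$|P_1(B)-P_2(B)|\ge\epsilon_nv/2$$
for every admissible level-$k$ node $B$ containing $x_0$. There are at most $(k+1)^p$ such nodes. Also $n\epsilon_n^2v\ge cD^2\log^2n$. None of the constants depends on $D$.

By Bernstein's inequality, with probability tending to one uniformly, all these nodes satisfy $|n_t(B)/n_t-P_t(B)|\le\epsilon_nv/8$ for $t=1,2$. On that event $n(B)\le2L_0nv$ for large $n$, and Pinsker's inequality gives
$$\ell(B)\ge\frac2{n(B)}\Big(\frac{n_1n_2}n\Big)^2\Big(\frac{n_1(B)}{n_1}-\frac{n_2(B)}{n_2}\Big)^2\ge cn\epsilon_n^2v .$$
Iterate (6) along the nodes containing $x_0$, using $U\ge\delta$ for their siblings. This gives
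$$\log R_m(\Omega)\ge\min_B\ell(B)-Ck\log n\ge(cD^2-C)\log^2n .$$
For large $D$, the right side exceeds $\log n$. ∎

### S.6 Proof of Theorem 4

Choose integers $K_i$ with $K_{i+1}\ge2K_i$ and $\sum_iK_i^{-1/8}\le1/2$. For part 1, choose them so that $u_{K_i}(\log K_i)^\nu$ tends to the upper limit. Let
$$f(x)=1+\sum_iK_i^{-1/8}\sin(2\pi2^{K_i}x).$$
Write $K=K_i$, take $n_1=n_2=\lceil2^{K-1}K^{1/2}\rceil$, and let $i\to\infty$.

The terms after the $i$th integrate to zero on every node of level $K+1$. The sum of the earlier terms has Lipschitz constant $O(2^{K/2})$. Hence, writing $P$ for the law with density $f$, every level-$K$ node $A$ satisfies
$$P(A_l)-P(A_r)=(2/\pi+o(1))\,2^{-K}K^{-1/8}.\tag{8}$$

**Step 1: the tree rarely stops by level $K$.** Let $B$ have level $k\le K$, and put $J=2^{K-k}$. Let $\Delta$ be the sum of $n(A_l)-n(A_r)$ over the $J$ level-$K$ nodes $A\subseteq B$. Its mean is $(2/\pi+o(1))JK^{3/8}$ and its variance is at most $2JK^{1/2}$. By Bernstein's inequality,
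$$\Delta\ge JK^{3/8}/2\qquad\text{and}\qquad n(B)\le2JK^{1/2},$$
except with probability at most $2e^{-cK^{1/4}}$.

In $\Phi_0(B)$, keep only the complete tree that stops at level $K+1$. Its prior probability is at least $\delta^{4J}$. By (3) and Pinsker's inequality, each of its splits satisfies
$$\log M_1\ge\frac{(a-b)^2}{2N}-C\log(N+1),$$
with $0/0=0$. By the Cauchy–Schwarz inequality, the first terms at level $K$ sum to at least $\Delta^2/\{2n(B)\}\ge JK^{1/4}/16$. By concavity, the logarithms over all splits sum to at most
$$\sum_{q\ge0}J2^{-q}\log(1+2^{q+1}K^{1/2})\le CJ\log K .$$
Thus $\Phi_0(B)\ge K^2$ on this event when $K$ is large, and
$$\mathbb P\{\varphi_0(B)>K^{-2}\}\le2e^{-cK^{1/4}}.\tag{9}$$

**Step 2: good nodes.** Put $h=\lfloor(\log_2K)/4\rfloor$. Call a node $A$ of level $k\in[K-h,K]$ *good* if the following hold, where $N=n(A)$:

- $\varphi_0(B)\le K^{-2}$ for every node $B$ of level at most $K$ that contains $A$ or is contained in $A$;
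- $K^{1/2}/4\le N\le2K^{3/4}$;
- each of $N_1,N_2,a,b$ is within $N^{4/5}$ of $N/2$.

The first condition involves $O(K)$ nodes and is controlled by (9). The second is controlled by Bernstein's inequality. For the third, $P(A_l\mid A)-1/2$ is $O(2^{-K/4})$ if $k<K$. If $k=K$, it is $O(K^{-1/8})$ by (8), and $N\le2K^{1/2}$ except with probability $e^{-cK^{1/2}}$. In both cases the conditional mean of $a$ is then $N/2+O(N^{3/4})$, while that of $N_1$ is $N/2$. Hoeffding's inequality bounds the conditional probability that the third condition fails by $Ce^{-cN^{3/5}}$.

So $A$ fails to be good with probability at most $CKe^{-cK^{1/4}}$. By Markov's inequality, with probability tending to one, at least half the nodes at each of these levels are good.

**Step 3: a lower bound for the odds.** Since $xy-1\ge(x-1)+(y-1)$ for $x,y\ge1$, equation (1) gives
$$R_m(A)-1\ge\varphi_1(A)\big\{(R_m(A_l)-1)+(R_m(A_r)-1)+\gamma_k\Lambda_1(A)R_d(A_l)R_d(A_r)\big\}.$$
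The product of $\varphi_1$ over a good node and its ancestors is at least $(1-K^{-2})^{K+1}\ge1/2$. Iterating,
$$R_m(\Omega)-1\ge\frac{u_K}2\sum_{k=K-h}^K2^{-k}\sum_{A\in\mathcal A^k\text{ good}}\Lambda_1(A)R_d(A_l)R_d(A_r).\tag{10}$$

Fix $k$, and condition on the pooled sample and the label counts at level $k$. This determines which nodes of that level are good, and it makes their labellings independent. Let $X(A)$ be a function of the labelling in $A$ with $0\le X(A)\le\Lambda_1(A)$. For good $A$, inequality (3) gives $X(A)\le2^N(N+1)^C\le e^{CK^{3/4}}$. By Chebyshev's inequality,
$$\Big|2^{-k}\sum_{A\in\mathcal A^k\text{ good}}\{X(A)-E_{N_1}X(A)\}\Big|\le2^{-K/4},\tag{11}$$
except with probability $2^{-K/2+o(K)}$. A union bound covers all $h+1$ levels.

**Step 4: part 1.** Take $X=\Lambda_1$. At a good node, consider the tables with $a_1=x\in[2N^{4/5},N/4]$. For large $K$ they satisfy $a_2,b_1\ge N/5$ and $x-2N^{4/5}\le b_2\le2x$, so they are feasible.

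If $\alpha=1/2$, then (4) gives $H\ge c/x$. If $\alpha>1/2$, it gives $H\ge c/N$ for $x\ge N/8$. Summing over $x$ shows that $E_{N_1}\Lambda_1\ge c(\log K)^{\nu-1}$ in both cases. By (10), (11) and $R_d\ge\delta$,
$$R_m(\Omega)-1\ge c\,u_K(\log K)^\nu$$
with probability tending to one. This proves part 1.

**Step 5: part 2.** Use only the level $k=K-h$. For each good node $A$, fix a child holding at most $N/2$ points. Let $X(A)$ equal $\Lambda_1(A)$ if all points in that child come from one sample, and zero otherwise. Such a labelling is feasible, because $\max(N_1,N_2)\ge N/2$. By (4), $E_{N_1}X(A)\ge K^{-C}$.

When that child holds points from only one sample, $\Lambda_1(B)=1$ for every node $B$ contained in it. If $B$ has level at most $K$, then (1) and (2) give
$$R_d(B)\ge1-\beta+2\beta(1-K^{-2})R_d(B_l)R_d(B_r).$$
Choose $\beta'<2\beta$ with $4\beta'(1-\beta)>1$, and define $y_0=0$ and $y_{q+1}=1-\beta+\beta'y_q^2$. This map has no real fixed point, so $y_q\to\infty$. Since $\beta'y_{q+1}\ge(\beta'y_q)^2$, we have $y_q\ge\exp(c2^q)$ for large $q$.

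Induction upward from level $K+1$ shows that, for large $K$, the chosen child has $R_d\ge y_h\ge\exp(cK^{1/4})$. Its sibling has $R_d\ge\delta$. By (10) and (11), with probability tending to one,
$$R_m(\Omega)\ge c\,u_KK^{-C}\exp(cK^{1/4}).$$
The right side tends to infinity, which proves part 2. ∎
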